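# The Price of Pivotal Estimation in Ill-Conditioned Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PANDA method of Fang et al. (2023) estimates a weakly sparse Gaussian discriminant direction without knowing its sparsity or the Mahalanobis distance $\Delta$. Its error bounds are explicit in $\Delta$ and in the conditioning of the covariance. We determine how far these bounds can be improved. For $\ell_q$ balls with $0\le q<1$, we find the minimax $\ell_1$ and $\ell_2$ errors up to absolute constants. We assume $\Delta\ge1$, an effective sparsity of at most $\min\{p^{1/3},cn/\log p\}$, and mild nondegeneracy conditions. Below an explicit sample size $n_\star$, the noise level in the usual rates is multiplied by $\Lambda=\sqrt{n_\star/n}$. This factor can be large only when $q>0$ and the covariance is ill-conditioned.

In that range, pivotal estimation has a price. An estimator within a factor $A\in[1,\Lambda]$ of the optimal $\ell_1$ error for exactly sparse directions must lose a factor of order $\Lambda/A$ on the $\ell_q$ ball, and this trade-off is attained. If the ball can hold $\sqrt{n/\log p}$ coordinates at the noise level, the trade-off disappears once $\Delta$ is known exactly. Our estimators use exhaustive search.

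## 1. Introduction

Suppose that we observe $n$ independent vectors $X_i^{(\ell)}\sim N(\mu^{(\ell)},\Sigma)$ in $\mathbb R^p$ from each class $\ell=0,1$. Put $\mu_d=\mu^{(1)}-\mu^{(0)}$. The Bayes classifier projects a new observation on $\beta^*=\Sigma^{-1}\mu_d$, and its error is determined by $\Delta=(\mu_d^\top\Sigma^{-1}\mu_d)^{1/2}$. We study the estimation of $\beta^*$ when it lies in the ball
$$\mathbb B_q(R)=\Big\{\beta:\sum_j|\beta_j|^q\le R\Big\},\qquad 0\le q<1,$$
where $0^0=0$.

One line of work has sought to free the estimator from unknown population quantities. The linear program of Cai and Liu (2011) has a tuning parameter that depends on $\Delta$. Cai and Zhang (2019) remove this dependence by a two-stage procedure. Fang et al. (2023) do so with one convex program, PANDA, which uses none of $\Delta$, $q$ and $R$. Their analysis allows weak sparsity and a diverging condition number at the same time.

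A second line of work gives lower bounds. Cai and Zhang (2019) treat exact sparsity with a bounded spectrum. Fan, Weng and Zhou (2019) treat exact and weak sparsity and track the signal strength, with the variances bounded above and the eigenvalues bounded below. For regression over $\ell_q$ balls, the bounds of Raskutti, Wainwright and Yu (2011) match up to factors that depend on the design. These results leave two questions open in the setting of Fang et al. What is the optimal error? Can it be reached without knowing $\Delta$ or the type of sparsity?

We answer both under the conditions of Section 4. Suppose that $\lambda_{\min}(\Sigma)\ge1/M$, $\max_j\Sigma_{jj}\le\sigma^2$ and $\Delta\asymp D\ge1$. Set $\kappa=\sigma^2M$ and
$$\omega=D\sqrt{\frac{M\log p}{n}},\qquad n_\star=\Big(\frac{R\sigma^q\kappa^{q/2}}{D^q}\Big)^{\frac2{2-q}}\log p,\qquad \Lambda=1\vee\sqrt{\frac{n_\star}{n}}.\tag{1}$$
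For $r=1,2$, we show that the minimax $\ell_r$ error has order
$$\psi_r=R^{1/r}(\Lambda\omega)^{1-q/r}.\tag{2}$$
The squared $\ell_2$ error therefore has an elbow. It decays as $n^{-(2-q)}$ below $n_\star$ and at the familiar rate $n^{-(1-q/2)}$ above it.

A single tuning-free estimator attains $\psi_2$. For the $\ell_1$ loss this is impossible below the elbow: the factors lost on exactly sparse and on weakly sparse directions have a product of order at least $\Lambda$. When $R\omega^{-q}\ge\sqrt{n/\log p}$, an estimator that is given $\Delta$ loses only a constant on each. In this range the cost is thus due to not knowing $\Delta$. To our knowledge, the elbow and this cost are new. Both vanish when $q=0$ or $\kappa$ is bounded.

**Paper Organization.** Section 2 defines the parameter spaces and recalls the guarantees for PANDA. Section 3 constructs the estimator, and Section 4 states the results. Section 5 proves them, using lemmas proved in Appendix A. Section 6 discusses related work and limitations.

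**Notations.** We write $L=\log p$, and $\|x\|_0$ for the number of nonzero entries of $x$. For $\Gamma\succ0$, let $\|x\|_\Gamma^2=x^\top\Gamma x$. The vector $x^{[\eta]}$ is obtained from $x$ by setting to zero all entries of magnitude at most $\eta$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. In particular, they do not depend on $q$.

## 2. Background

### 2.1 Problem Setup

Fix $M,\sigma>0$ with $\kappa\ge1$, and fix $D\ge1$. Let $\Theta_q(R)$ be the set of parameters $\vartheta=(\mu^{(0)},\mu^{(1)},\Sigma)$ such that
$$\beta^*\in\mathbb B_q(R),\qquad\lambda_{\min}(\Sigma)\ge1/M,\qquad\max_j\Sigma_{jj}\le\sigma^2,\qquad D\le\Delta\le3D.$$
All these quantities may vary with $n$ and $p$. An estimator may be randomized and may depend on $(q,R,M,\sigma,D)$. We call it tuning-free if it depends on none of them.

Four effective sparsities appear in the analysis:
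$$k=R\omega^{-q},\qquad s=k\kappa^{q/2},\qquad h=\frac{s^2L}{n},\qquad\bar k=R(\Lambda\omega)^{-q}.$$
The number $k$ counts how many coordinates of size $\omega$, the noise level in a direction of variance $1/M$, fit in the ball. The number $s$ is the corresponding count at the noise level $\omega/\sqrt\kappa$ of a direction of variance $\sigma^2$. We have $\bar k\le k\le s$ and $h/k=(n_\star/n)^{1-q/2}$. Hence
$$k\Lambda^{2-q}=k\vee h,\qquad\psi_r=\bar k^{1/r}\Lambda\omega,\qquad\psi_2^2=\omega^2(k\vee h)=\omega\Lambda\psi_1.\tag{3}$$

For $\eta>0$ put $k_\eta=R\eta^{-q}$. Every $\beta\in\mathbb B_q(R)$ satisfies, for $r=1,2$,
$$\|\beta^{[\eta]}\|_0\le k_\eta,\qquad\|\beta-\beta^{[\eta]}\|_r^r\le\sum_j(|\beta_j|\wedge\eta)^r\le\eta^rk_\eta.\tag{4}$$

### 2.2 The PANDA Method

Let $\hat\mu_d$ be the difference of the sample means and $\hat\Sigma$ the pooled covariance. PANDA minimizes $\|\beta\|_1+c'\tau^2$ subject to
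$$\|\hat\Sigma\beta-\hat\mu_d\|_\infty\le\lambda(\tau+1)\max_j\hat\Sigma_{jj}^{1/2},\qquad(\beta^\top\hat\Sigma\beta)^{1/2}\le\tau,$$
where $c'$ and $\lambda$ involve no population quantity. Fang et al. (2023) assume that the spectrum of $\Sigma$ lies in $[1/M,M]$ and that $\|\mu_d\|_\infty\ge a$. With $\sigma^2=\max_j\Sigma_{jj}$, their Theorem 1 bounds the $\ell_1$ and $\ell_2$ errors by constant multiples of
$$D^q\kappa^{(1-q)/2}\cdot R\omega^{1-q}\qquad\text{and}\qquad D^{q/2}\kappa^{(2-q)/4}\cdot\sqrt R\,\omega^{1-q/2}.\tag{5}$$
For $R\ge1$, the weaker of their two sample size conditions is
$$n\ge Ca^{-2}\Delta^2\sigma^2M^{2+1/(1-q)}R^{2/(2-q)}L.$$
In their setting $a\le\sigma\Delta$ and $n_\star\le M^3R^{2/(2-q)}L$. Their condition therefore implies $n\ge cn_\star$.

## 3. A Tuning-Free Estimator

We convert the data into a Gaussian regression, debias many sparse contrasts at once, and fit one vector to the debiased values. Put $N=n-1$ and $\bar m=\lfloor n/(600L)\rfloor$.

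**Step 1: Gaussian responses.** Regressing the class label on the features (Mai, Zou and Yuan, 2012) leaves residuals that depend on the design. A rotation removes this dependence.

Let $G$ be the $n\times p$ matrix with rows $(X_i^{(1)}-X_i^{(0)})/\sqrt2$. Draw $y\sim N(0,I_N)$ independently of the data. Except with probability $e^{-n/8}$, we have $\|y\|_2^2\le2n$. In that case, append one nonnegative coordinate to obtain $\bar y\in\mathbb R^n$ with $\|\bar y\|_2^2=2n$. Choose an orthogonal matrix $Q=Q(y)$ with $Q\mathbf 1=\bar y/\sqrt2$. Let $W$ consist of the first $N$ rows of $QG$.

Given $y$, the rows of $W$ are independent $N(y_i\mu_d/2,\Sigma)$. For the analysis, we give $W$ this conditional law on the exceptional event too. The rows of $(W,y)$ are then i.i.d. and jointly Gaussian, so
$$y=W\theta+\varepsilon,\qquad\theta=\frac{\nu^2}{2}\beta^*,\qquad\nu^2=\frac1{1+\Delta^2/4}.\tag{6}$$
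Here the rows of $W$ are $N(0,\Gamma)$ with $\Gamma=\Sigma+\mu_d\mu_d^\top/4$, and $\varepsilon\sim N(0,\nu^2I_N)$ is independent of $W$. The formulas follow from $\Gamma\beta^*=\nu^{-2}\mu_d$.

**Step 2: A pilot fit.** With $\mathrm{RSS}(b)=\|y-Wb\|_2^2$, let
$$\tilde\theta\in\mathop{\arg\min}_{\|b\|_0\le\bar m}\ \mathrm{RSS}(b)\exp\big(100\|b\|_0L/n\big),\qquad\hat\nu^2=\mathrm{RSS}(\tilde\theta)/N.$$

**Step 3: Debiased contrasts.** For each $S\subseteq\{1,\dots,p\}$ with $1\le|S|\le2\bar m$, fix a maximal $1/2$-separated set of unit vectors with support exactly $S$. Let $\mathcal U$ be the union of these sets. It has at most $(5p)^m$ members with $m$ nonzero entries. If $1\le\|\delta\|_0\le2\bar m$, some $u\in\mathcal U$ has the same support as $\delta$ and satisfies $u^\top\delta\ge\|\delta\|_2/2$.

For $u\in\mathcal U$, let $(\alpha_u,\tau_u)$ minimize $\tau$ over $(\alpha,\tau)\in\mathbb R^N\times\mathbb R$ subject to $\|\alpha\|_2\le\tau$ and
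$$|\alpha^\top W\delta-u^\top\delta|\le7\tau\sqrt{\frac{(\|\delta\|_0+\|u\|_0)L}{n}}\;\|W\delta\|_2\qquad\text{whenever }\|\delta\|_0\le2\bar m.\tag{7}$$
We choose the minimizer as a function of $W$ alone. Taking $\delta=u$ shows that $\tau_u>0$. Set
$$T_u=u^\top\tilde\theta+\alpha_u^\top(y-W\tilde\theta),\qquad\hat\lambda=6\hat\nu\sqrt L\,\max_{u\in\mathcal U}\tau_u.$$

**Step 4: Combination.** Let $F(b)=\max_{u\in\mathcal U}\big(|T_u-u^\top b|-\hat\lambda\sqrt{\|u\|_0}\big)_+$, and define
$$\hat\theta\in\mathop{\arg\min}_{\|b\|_0\le\bar m}\Big\{F(b)+\hat\lambda\sqrt{\|b\|_0}\Big\},\qquad\hat\beta=2\hat\theta/\hat\nu^2.$$
If any step is undefined, we return zero.

## 4. Statistical Properties

Let $C_0$ be a sufficiently large absolute constant. The upper bounds use only the first of the following assumptions.

**Assumption 1.** $p\ge C_0$, $k\ge1$ and $n\ge C_0\,s\log p$.

**Assumption 2.** $\kappa\ge4$, $s\le p^{1/3}$ and $R\ge C_0\max\{D/\sigma,\Lambda\omega\}^q$.

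The sample size condition in Assumption 1 amounts to $n\ge C\kappa^{-q/(2-q)}n_\star$. It allows $\Lambda$ to be as large as a constant times $\kappa^{q/(4-2q)}$.

The condition on $R$ excludes degenerate cases, up to the constant $C_0$. For $q>0$, the class is empty if $R<(D/\sigma)^q$, because $\Delta\le\sigma\|\beta^*\|_1\le\sigma R^{1/q}$. If $R<(\Lambda\omega)^q$, the zero estimator already has error below $\psi_r$.

**Theorem 1 (Upper Bounds).** *Under Assumption 1, for every $\vartheta\in\Theta_q(R)$, the following hold with probability at least $1-C/p$:*
$$\|\hat\beta-\beta^*\|_2\le C\psi_2,\qquad\|\hat\beta-\beta^*\|_1\le C\Lambda\psi_1,\tag{8}$$
$$\|\hat\beta^{[\eta]}-\beta^*\|_1\le C\big(R\eta^{1-q}+\psi_2^2/\eta\big)\qquad\text{for all }\eta>0.\tag{9}$$
*In particular, $\bar\beta=\hat\beta^{[\Lambda\omega]}$ satisfies $\|\bar\beta-\beta^*\|_1\le C\psi_1$.*

**Theorem 2 (Lower Bounds).** *Under Assumptions 1 and 2, every estimator $\beta'$ satisfies*
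$$\sup_{\vartheta\in\Theta_q(R)}\mathbb P_\vartheta\big(\|\beta'-\beta^*\|_r\ge c\psi_r\big)\ge\frac13,\qquad r=1,2.$$
*This remains true if the supremum is restricted to parameters with $\lambda_{\max}(\Sigma)\le\sigma^2$ and $\|\mu_d\|_\infty\ge\sigma D$.*

When $\sigma^2\le M$, the restricted parameters satisfy both assumptions of Fang et al. (2023), with $a=\sigma D$. At their sample sizes $\Lambda$ is bounded. The two bounds in (5) can therefore be improved by the factors $D^q\kappa^{(1-q)/2}$ and $D^{q/2}\kappa^{(2-q)/4}$, and by no more. The improved rates hold down to sample sizes of order $n_\star$ and fail below them.

The estimator $\bar\beta$ uses $q$ and $R$ through its threshold. We next show that no estimator is optimal in $\ell_1$ for both exact and weak sparsity when $\Lambda$ is large. By Theorems 1 and 2 with $q=0$, the minimax $\ell_1$ error on $\Theta_0(m)$ has order $m\omega$ for $C_0\le m\le s$. Call $\beta'$ *$A$-optimal for exact sparsity* if
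$$\sup_{\vartheta\in\Theta_0(m)}\mathbb P_\vartheta\big(\|\beta'-\beta^*\|_1\ge Am\omega\big)\le\frac14\qquad\text{for all integers }1\le m\le s.$$

**Theorem 3 (Price of Pivotal Estimation).** *Let Assumptions 1 and 2 hold.*

*(a) If $A\ge1$ and $\beta'$ is $A$-optimal for exact sparsity, then*
$$\sup_{\vartheta\in\Theta_q(R)}\mathbb P_\vartheta\Big(\|\beta'-\beta^*\|_1\ge c\,\frac\Lambda A\,\psi_1\Big)\ge\frac13.$$

*(b) For $1\le A\le\Lambda$, the estimator $\hat\beta^{[A\omega]}$ is $CA$-optimal for exact sparsity. On $\Theta_q(R)$ its $\ell_1$ error is at most $C(\Lambda/A)\psi_1$ with probability at least $1-C/p$. The tuning-free estimator $\hat\beta$ has both properties with $A=1$.*

The estimators in part (a) know $\Delta$ within a factor of three. Its exact value changes the answer.

**Theorem 4 (Known $\Delta$).** *Under Assumption 1, there is a procedure $\beta^\dagger$, which also receives the true value of $\Delta$, that is $C$-optimal for exact sparsity. For every $\vartheta\in\Theta_q(R)$, with probability at least $1-C/p$,*
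$$\|\beta^\dagger-\beta^*\|_1\le C\big(\psi_1+\omega\sqrt{n/\log p}\big).$$
*If $n\le k^2\log p$, the right side is at most $C\psi_1$.*

**Remark.** All the conditions can hold with $\Lambda$ growing polynomially. Take $p=n^3$, $x=n/\log p$, $q=1/2$, $D=M=1$, $\sigma^2=x$ and $R=x^{3/8}$. Then $k=x^{5/8}$, $s=x^{7/8}$ and $\Lambda=x^{1/12}$. The minimax $\ell_2$ error is $x^{-1/8}$, whereas the usual formula $\omega\sqrt k$ gives $x^{-3/16}$. Among procedures that are $C$-optimal for exact sparsity, knowing $\Delta$ improves the $\ell_1$ error on the ball by a factor of order $x^{1/12}$.

**Remark.** The elbow comes from the unknown covariance. If $\Sigma$ is known, each coordinate of $\Sigma^{-1}\hat\mu_d-\beta^*$ is a centered Gaussian with variance at most $2M/n$. Thresholding then gives (2) with $\sqrt{ML/n}$ in place of $\Lambda\omega$, for every $n$.

## 5. Proofs of the Main Results

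The constants $C$ below do not depend on $C_0$, which is fixed last.

### 5.1 Proof of Theorem 1

We work in model (6). Since $1\le D\le\Delta\le3D$, we have $1/2\le\nu D\le2$. Assumption 1 gives $4\le4s\le\bar m$.

The first lemma writes $\theta$ as an average of sparse vectors that are close to it in prediction norm. This lets us apply (7) although $\theta$ need not be sparse.

**Lemma 5.** *There is a finitely valued random vector $\theta^\circ$, independent of $(W,y)$, such that*
$$\mathbb E^\circ\theta^\circ=\theta,\qquad\|\theta^\circ\|_0\le4s,\qquad\mathbb E^\circ\|\theta^\circ-\theta\|_\Gamma^2\le4\nu^2sL/n,$$
*where $\mathbb E^\circ$ averages over $\theta^\circ$ only.*

Define the events
$$\begin{aligned}
\mathcal E_1&=\big\{\,\big|\|\varepsilon\|_2^2/\nu^2-N\big|\le4\sqrt{nL}\,\big\},\\
\mathcal E_2&=\big\{|\varepsilon^\top W(b-\theta)|\le3\nu\sqrt{(\|b\|_0+1)L}\,\|W(b-\theta)\|_2\ \text{ for all }b\big\},\\
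\mathcal E_3&=\big\{\mathbb E^\circ\|W(\theta^\circ-\theta)\|_2^2\le8\nu^2sL\big\},\\
\mathcal E_4&=\big\{\text{for all }u\in\mathcal U:\ \text{(7) is feasible},\ \tau_u\le2\sqrt{M/n},\ |\alpha_u^\top\varepsilon|\le3\nu\tau_u\sqrt{\|u\|_0L}\big\},\\
\mathcal E_5&=\big\{\|W(b-\theta)\|_2^2\ge\tfrac n4\|b-\theta\|_\Gamma^2\ \text{ whenever }\|b\|_0\le\bar m\big\}.
\end{aligned}$$

**Lemma 6.** *With probability at least $1-C/p$, all five events hold and $\|y\|_2^2\le2n$.*

We argue on this event. By $\mathcal E_2$, every $b$ satisfies
$$\Big|\mathrm{RSS}(b)-\|\varepsilon\|_2^2-\|W(b-\theta)\|_2^2\Big|\le\tfrac12\|W(b-\theta)\|_2^2+18\nu^2(\|b\|_0+1)L.\tag{10}$$

**Lemma 7.** *On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, we have $\|\tilde\theta\|_0\le Cs$ and*
$$\|W(\tilde\theta-\theta)\|_2^2+\big|\mathrm{RSS}(\tilde\theta)-\|\varepsilon\|_2^2\big|\le C\nu^2sL,\qquad\Big|\frac{\hat\nu^2}{\nu^2}-1\Big|\le C\sqrt{\frac Ln}\,(1+\sqrt h)\le\frac12.$$

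**Error of the contrasts.** By Lemma 5,
$$T_u-u^\top\theta=\alpha_u^\top\varepsilon+\mathbb E^\circ\big[(\alpha_u^\top W-u^\top)(\theta^\circ-\tilde\theta)\big].$$
The vector $\theta^\circ-\tilde\theta$ has at most $\min\{Cs,2\bar m\}$ nonzero entries. By $\mathcal E_3$ and Lemma 7, $\mathbb E^\circ\|W(\theta^\circ-\tilde\theta)\|_2\le C\nu\sqrt{sL}$. Thus (7) bounds the second term in absolute value by
$$C\tau_u\nu\sqrt L\,\Big(\sqrt h+\sqrt{sL/n}\,\sqrt{\|u\|_0}\Big).$$
For large $C_0$ we have $C\sqrt{sL/n}\le1$. Using $\mathcal E_4$ and $4\nu\le6\hat\nu$, we obtain
$$|T_u-u^\top\theta|\le\hat\lambda\big(\sqrt{\|u\|_0}+C\sqrt h\big)\qquad\text{for all }u\in\mathcal U.\tag{11}$$
Moreover, $0<\hat\lambda\le15\nu\sqrt{ML/n}\le30\nu^2\omega$.

**Error of $\hat\theta$.** Let $\|b\|_0\le\bar m$. By (11), $F(b)\le C\hat\lambda\sqrt h+\|b-\theta\|_2$. Hence
$$F(\hat\theta)+\hat\lambda\sqrt{\|\hat\theta\|_0}\le F(b)+\hat\lambda\sqrt{\|b\|_0}\le E(b):=C\hat\lambda\sqrt h+\|b-\theta\|_2+\hat\lambda\sqrt{\|b\|_0}.\tag{12}$$
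If $\hat\theta\ne b$, choose $u\in\mathcal U$ for $\delta=\hat\theta-b$ as in Step 3. Then
$$\tfrac12\|\hat\theta-b\|_2\le u^\top(\hat\theta-b)\le F(\hat\theta)+F(b)+2\hat\lambda\sqrt{\|\hat\theta\|_0+\|b\|_0}\le4E(b).\tag{13}$$

Put $\check\beta=2\hat\theta/\nu^2$ and $\lambda'=2\hat\lambda/\nu^2\le60\omega$. Let $\eta$ be the smallest number with $\eta\ge\lambda'$ and $k_\eta\le\bar m$. Since $k_\omega=k\le\bar m$, we have $\eta\le60\omega$. Apply (12) and (13) with $b=\nu^2(\beta^*)^{[\eta]}/2$. By (4),
$$\|\check\beta-(\beta^*)^{[\eta]}\|_2+\lambda'\sqrt{\|\check\beta\|_0}\le C\eta\sqrt{k_\eta+h}.$$
Either $\eta=\lambda'$ or $k_\eta=\bar m$. In both cases $\|\check\beta\|_0\le C(k_\eta+h)$. The Cauchy–Schwarz inequality and (4) now give
$$\|\check\beta-\beta^*\|_r\le C\eta(k_\eta+h)^{1/r}\le C\omega(k+h)^{1/r},\qquad r=1,2.$$
The last step holds because $\eta^r(k_\eta+h)$ increases with $\eta$.

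**Error of $\hat\beta$.** Since $\hat\beta=(\nu^2/\hat\nu^2)\check\beta$, Lemma 7 gives
$$\|\hat\beta-\beta^*\|_r\le2\|\check\beta-\beta^*\|_r+\min\big\{1,\,C\sqrt{L/n}\,(1+\sqrt h)\big\}\|\beta^*\|_r.$$
We have $\|\beta^*\|_2\le\sqrt M\Delta\le3\omega\sqrt{n/L}$. By (4), $\|\beta^*\|_1\le\sqrt k\,\|\beta^*\|_2+k\omega$. As $k\ge1$, it follows that $\|\hat\beta-\beta^*\|_r\le C\omega(k+h)^{1/r}$. By (3), this is (8).

**Thresholding.** Inequality (9) follows from (8), (4) and the next lemma. The bound for $\bar\beta$ then follows from (3).

**Lemma 8.** *For all $x,\beta\in\mathbb R^p$ and $\eta>0$,*
$$\|x^{[\eta]}-\beta\|_1\le2\sum_j(|\beta_j|\wedge\eta)+2\|x-\beta\|_2^2/\eta.$$

This completes the proof of Theorem 1. ∎

### 5.2 Proof of Theorem 2

Put $\sigma_+=\sigma/\sqrt2$ and $\sigma_-=\sqrt{2/M}$. Since $\kappa\ge4$, we have $\sigma_-\le\sigma_+$. Let $H$ be symmetric with eigenvalues in $\{\sigma_-,\sigma_+\}$. Let $\phi$ and $z$ be orthonormal, let $g\perp z$, and let $0\le\rho\le1/2$. All our examples have the form
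$$\mu^{(0)}=0,\qquad\mu^{(1)}=Hg,\qquad\Sigma=H\Psi_zH,\qquad\Psi_z=I+\rho(\phi z^\top+z\phi^\top).\tag{14}$$
The spectrum of $\Sigma$ lies in $[1/M,\sigma^2]$. Direct multiplication shows that
$$H\beta^*=\Psi_z^{-1}g=g+\frac{\phi^\top g}{1-\rho^2}(\rho^2\phi-\rho z).\tag{15}$$
In every example $He_1=\sigma_+e_1$ and $g_1=2D$, so $\|\mu_d\|_\infty\ge\sigma D$. We will also have $|\beta_1^*|\le5D/\sigma$, so $|\beta^*_1|^q\le R/3$ by Assumption 2. That assumption also gives $\bar k\ge C_0$.

**The case $h\le k$.** Here $\Lambda=1$. Let $t=\lfloor k/3\rfloor\ge k/4$. In (14), take
$$H=\mathrm{diag}(\sigma_+,\sigma_-,\dots,\sigma_-),\quad\phi=e_1,\quad g=2De_1,\quad\rho^2=\frac{tL}{32n},\quad z=t^{-1/2}\mathbf 1_S,$$
where $S\subseteq\{2,\dots,p\}$ has $t$ elements. Then
$$\beta^*=\frac{2D}{1-\rho^2}\Big(\frac{e_1}{\sigma_+}-\frac{\rho z}{\sigma_-}\Big),\qquad\Delta^2=\frac{4D^2}{1-\rho^2}.$$
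The entries on $S$ have a common magnitude in $[\omega/4,\omega/3]$. Since $t\omega^q\le R/3$, the parameter lies in $\Theta_q(R)$.

A uniformly random $S$ meets a given $t$-set in at least $t/2$ points with probability at most $(4t/(p-1))^{t/2}\le p^{-t/4}$. A greedy choice therefore gives at least $p^{t/4}$ sets whose pairwise symmetric differences exceed $t$. Their discriminant directions are at least $t^{1/r}\omega/4$ apart in $\ell_r$.

The Kullback–Leibler divergence of each sampling law from the law with $\rho=0$ is $-n\log(1-\rho^2)\le tL/16$. By Fano's inequality, for some $S$ the error is at least $t^{1/r}\omega/8\ge\psi_r/32$ with probability at least
$$1-\frac{tL/16+\log2}{tL/4}\ge\frac12.$$

**The case $h>k$.** The following lemma supplies the elbow. It compares a block of coefficients along a low-variance direction with a population that has no such block, but has many small coefficients elsewhere.

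**Lemma 9.** *Let Assumptions 1 and 2 hold, and let $1\le m\le s$ be an integer. There is $\vartheta_0\in\Theta_0(m+1)$ with the following properties.*

*(i) Its direction has $|\beta_1^*|\le5D/\sigma$, and its other $m$ nonzero entries have magnitude at most $\omega\sqrt{h/m}/100$.*

*(ii) For $r=1,2$ and $d_r=\omega\sqrt h\,m^{1/r-1/2}/400$, every estimator $\beta'$ satisfies*
$$\mathbb P_{\vartheta_0}\big(\|\beta'-\beta^*\|_r\ge d_r\big)+\sup_{\vartheta\in\Theta_q(R)}\mathbb P_\vartheta\big(\|\beta'-\beta^*\|_r\ge d_r\big)\ge\frac34.$$

*All parameters needed here have the form (14), with $He_1=\sigma_+e_1$ and $g_1=2D$.*

Take $m=\lfloor\bar k/3\rfloor\ge\bar k/4$. By (3), $\omega\sqrt h=\sqrt{\bar k}\,\Lambda\omega$. The $m$ entries in (i) are thus at most $\Lambda\omega$ in magnitude, and $m(\Lambda\omega)^q\le R/3$. Hence $\vartheta_0\in\Theta_q(R)$. Since $d_r\ge\psi_r/800$, part (ii) proves the theorem. ∎

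### 5.3 Proof of Theorem 3

**Part (a).** If $h\le k$, then $\Lambda=1$ and Theorem 2 applies. Suppose that $h>k$, so that $\Lambda\psi_1=\omega h$. Put $m=\lfloor h/(800A)^2\rfloor$.

If $m=0$, then $\omega h/A\le800\,\omega\sqrt h=800\psi_2\le800\psi_1$, and Theorem 2 applies again.

If $m\ge1$, then $m+1\le h\le s$ and
$$A(m+1)\omega\le2Am\omega\le\omega\sqrt{mh}/400=d_1.$$
By $A$-optimality, the first probability in Lemma 9(ii), with $r=1$, is at most $1/4$. The second is therefore at least $1/2$. Finally, $m\ge h/\{2(800A)^2\}$ gives $d_1\ge c\,\omega h/A$.

**Part (b).** For $1\le m\le s$, the class $\Theta_0(m)$ satisfies Assumption 1 with the same $\omega$. Its value of $\Lambda$ is $1$, and its rates are $m\omega$ and $\sqrt m\,\omega$. On this class, (9) with $\eta=A\omega$ bounds the error by $CAm\omega$. On $\Theta_q(R)$, the same inequality and (3) give the bound $C(\psi_1+\Lambda\psi_1/A)\le C\Lambda\psi_1/A$. The statement about $\hat\beta$ is (8), applied to each class. ∎

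### 5.4 Proof of Theorem 4

Knowing $\Delta$ means knowing $\nu$. Define
$$\tilde\beta=\frac{2\tilde\theta}{\nu^2},\qquad\hat m=\|\tilde\theta\|_0+1+\frac1L\Big(\frac{\mathrm{RSS}(\tilde\theta)}{\nu^2}-N-4\sqrt{nL}\Big)_+.$$
For each class considered, we work on the event of Lemma 6.

**Weak sparsity.** By (10) and $\mathcal E_1$,
$$\|W(\tilde\theta-\theta)\|_2^2\le2\big(\mathrm{RSS}(\tilde\theta)-\|\varepsilon\|_2^2\big)+36\nu^2\hat mL\le C\nu^2L\big(\hat m+\sqrt{n/L}\big).$$
The event $\mathcal E_5$ and $\Gamma\succeq I/M$ give $\|\tilde\beta-\beta^*\|_2^2\le C\omega^2(\hat m+\sqrt{n/L})$. By (4), for an absolute constant $C_1$,
$$\|\tilde\beta-\beta^*\|_1\le\sqrt{\hat m+k}\,\|\tilde\beta-\beta^*\|_2+k\omega\le C_1\omega\big(\hat m+k+\sqrt{n/L}\big).\tag{16}$$

Set $\beta^\dagger=\bar\beta$ if $\|\bar\beta-\tilde\beta\|_1\le2C_1\omega\hat m$, and $\beta^\dagger=\tilde\beta$ otherwise. In the first case, Theorem 1 bounds the error by $C\psi_1$. In the second case, Theorem 1 and (16) give
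$$2C_1\omega\hat m<C\psi_1+C_1\omega\big(\hat m+k+\sqrt{n/L}\big).$$
Since $k\omega\le\psi_1$, this implies $\omega\hat m\le C(\psi_1+\omega\sqrt{n/L})$. Substitution in (16) gives the stated bound. If $n\le k^2L$, then $\omega\sqrt{n/L}\le k\omega\le\psi_1$.

**Exact sparsity.** On $\Theta_0(m)$ with $1\le m\le s$, Lemma 7 holds with $m$ in place of $s$. Together with $\mathcal E_1$, it gives $\hat m\le Cm$. Together with $\mathcal E_5$, it gives $\|\tilde\beta-\beta^*\|_2\le C\omega\sqrt m$, and hence $\|\tilde\beta-\beta^*\|_1\le Cm\omega$. By construction, $\|\beta^\dagger-\tilde\beta\|_1\le2C_1\omega\hat m\le Cm\omega$. ∎

## 6. Conclusion and Discussion

Under Assumptions 1 and 2, we have found the optimal errors for estimating a weakly sparse discriminant direction. Above $n_\star$, a tuning-free estimator attains them in both norms. Below $n_\star$, adaptation in $\ell_1$ costs a factor $\Lambda$, and exact knowledge of $\Delta$ removes this cost when $n\le k^2\log p$.

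Several ingredients come from earlier work. The term $s\log p/n$ is known for a single entry of a precision matrix (Ren et al., 2015) and a single regression coefficient (Cai and Guo, 2017). It also appears for $\Delta^2$ (Fan, Weng and Zhou, 2019). The mixture in Lemma 9 is of the kind used in that literature. Our observation is that weak sparsity and ill-conditioning make $s$ much larger than $k$, so this term can dominate the error of the whole vector.

Step 3 extends the debiasing programs of Zhang and Zhang (2014) and Javanmard and Montanari (2014) to all sparse contrasts at once, with constraints in the empirical prediction norm. For recent work on individual contrasts, see Xie and Huang (2026). Lemma 5 adapts Maurey's sampling argument (Pisier, 1981); Wang et al. (2014) use sparse approximation of this kind for prediction over $\ell_q$ hulls. The pilot criterion follows Baraud, Giraud and Huet (2009), and Step 1 uses classical rotational invariance.

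Theorem 3 is a constrained risk bound in the spirit of Brown and Low (1996). Nickl and van de Geer (2013) and Cai and Guo (2018) use a known noise level to assess the error of a sparse regression estimate. Theorem 4 combines that idea with a comparison rule of the type introduced by Lepski (1991).

We have not shown that the rates are attainable in polynomial time, and our results concern estimation of $\beta^*$ rather than misclassification. The lower bounds require $s\le p^{1/3}$. For $n>k^2\log p$, we have not determined the optimal trade-off with known $\Delta$.

## Appendix A. Proofs

### A.1 Proof of Lemma 5

Let $\eta=\omega/\sqrt\kappa$ and $S=\{j:|\beta_j^*|>\eta\}$. Since $k_\eta=s$, (4) gives $|S|\le s$ and $\|\beta^*_{S^c}\|_1\le s\eta$. If $\beta^*_{S^c}=0$, take $\theta^\circ=\theta$.

Otherwise let $j_*$ maximize $|\mu_{d,j}|$, and put $f_j=e_j-(\mu_{d,j}/\mu_{d,j_*})e_{j_*}$. Then $\mu_d^\top f_j=0$, so $\|f_j\|_\Gamma=\|f_j\|_\Sigma\le2\sigma$. Draw $J\in S^c$ with probability proportional to $|\beta_J^*|$, and set $V=\|\beta^*_{S^c}\|_1\,\mathrm{sign}(\beta_J^*)f_J$.

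Let $\bar V$ be the average of $\lceil s\rceil$ independent copies of $V$, and put $\beta^\circ=\beta^*-\mathbb E^\circ V+\bar V$. The vector $\beta^*-\mathbb E^\circ V$ is supported in $S\cup\{j_*\}$. Hence $\|\beta^\circ\|_0\le2s+2\le4s$. Also $\mathbb E^\circ\beta^\circ=\beta^*$ and
$$\mathbb E^\circ\|\beta^\circ-\beta^*\|_\Gamma^2\le4\sigma^2s\eta^2=4D^2sL/n.$$
Take $\theta^\circ=\nu^2\beta^\circ/2$ and use $\nu D\le2$. ∎

### A.2 Proof of Lemma 6

By Laurent and Massart (2000), each of the events $\chi_d^2\ge d+2\sqrt{dx}+2x$ and $\chi_d^2\le d-2\sqrt{dx}$ has probability at most $e^{-x}$. In particular, $\mathbb P(\chi^2_d\ge2d+3x)\le e^{-x}$.

(i) For $\mathcal E_1$, take $d=N$ and $x=L$.

(ii) For $\mathcal E_2$, condition on $W$ and fix a support of size $m\ge0$. The vectors $W(b-\theta)$ lie in a subspace of dimension at most $m+1$. The projection of $\varepsilon/\nu$ on this subspace has squared norm at most $9(m+1)L$, except with probability $p^{-2(m+1)}$. Sum over the at most $p^m$ supports and over $m$.

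(iii) Suppose $\theta^\circ$ is not constant, since otherwise $\mathcal E_3$ is trivial. The ratio $\mathbb E^\circ\|W(\theta^\circ-\theta)\|_2^2/\mathbb E^\circ\|\theta^\circ-\theta\|_\Gamma^2$ is a convex combination of $\chi_N^2$ variables. By the inequalities of Jensen and Markov, it exceeds $2n$ with probability at most
$$e^{-n/2}\,\mathbb Ee^{\chi_N^2/4}\le(2/e)^{n/2}\le e^{-n/8}\le1/p.$$
This handles $\mathcal E_3$. The same bound applies to $\|y\|_2^2$.

(iv) Fix $u\in\mathcal U$ with $\|u\|_0=m$. Put
$$\gamma=(u^\top\Gamma^{-1}u)^{1/2}\le\sqrt M,\qquad\zeta=W\Gamma^{-1}u/\gamma,\qquad W_\perp=W-\zeta u^\top/\gamma.$$
Then $\zeta\sim N(0,I_N)$ is independent of $W_\perp$. For $|S|=l\le2\bar m$, let $P_S$ project on the span of the columns of $W_\perp$ indexed by $S$.

We have $\|P_S\zeta\|_2^2\le9(l+m)L$ except with probability $p^{-2(l+m)}$. We have $\|\zeta\|_2^2\ge n/4$ except with probability $e^{-N/9}$. There are at most $(5p)^mp^l$ pairs $(u,S)$ of the given sizes, and $|\mathcal U|\le p^{4\bar m}\le e^{n/150}$. So with probability at least $1-C/p$, both bounds hold for all $u$ and $S$. They imply
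$$\|P_S\zeta\|_2/\|\zeta\|_2\le6\sqrt{(l+m)L/n}\le1/2.$$

Take $\alpha=\gamma\zeta/\|\zeta\|_2^2$ and $\tau=\|\alpha\|_2\le2\sqrt{M/n}$. For $\delta$ with support $S$,
$$|\alpha^\top W\delta-u^\top\delta|=|\alpha^\top W_\perp\delta|\le6\tau\sqrt{(l+m)L/n}\;\|W_\perp\delta\|_2.$$
The vector $W\delta$ differs from $W_\perp\delta$ by a multiple of $\zeta$, and $|\zeta^\top W_\perp\delta|\le\frac12\|\zeta\|_2\|W_\perp\delta\|_2$. Therefore $\|W\delta\|_2\ge\frac{\sqrt3}2\|W_\perp\delta\|_2$. Since $12/\sqrt3<7$, the pair $(\alpha,\tau)$ satisfies (7).

Given $W$, the variable $\alpha_u^\top\varepsilon$ is a centered Gaussian with variance at most $\nu^2\tau_u^2$. The last inequality in $\mathcal E_4$ thus fails with probability at most $\sum_{m\ge1}2(5p)^mp^{-9m/2}\le C/p$.

(v) The least singular value of an $N\times d$ standard Gaussian matrix is at least $\sqrt N-\sqrt d-x$, except with probability $e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this with $x=\sqrt n/4$ to $W$ on $\mathrm{span}\{\theta,e_j:j\in S\}$, in a $\Gamma$-orthonormal basis. It suffices to consider $|S|=\bar m\wedge p$, so $d\le n/300$. Then $\mathcal E_5$ fails with probability at most $p^{\bar m}e^{-n/32}\le1/p$. ∎

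### A.3 Proof of Lemma 7

On $\mathcal E_1$ we have $n\nu^2/2\le\|\varepsilon\|_2^2\le2n\nu^2$. By $\mathcal E_3$, some value $b$ of $\theta^\circ$ has $\|b\|_0\le4s\le\bar m$ and $\|W(b-\theta)\|_2^2\le8\nu^2sL$. Write $\tilde m=\|\tilde\theta\|_0$. Comparing $\tilde\theta$ with $b$ and using (10), we get
$$\mathrm{RSS}(\tilde\theta)\,e^{100\tilde mL/n}\le\|\varepsilon\|_2^2\,e^{CsL/n}.$$
In the other direction, (10) and $\tilde m\le\bar m$ give
$$\mathrm{RSS}(\tilde\theta)\ge\|\varepsilon\|_2^2\big(1-36(\tilde m+1)L/n\big)\ge\|\varepsilon\|_2^2\,e^{-72(\tilde m+1)L/n}.$$
These inequalities imply first $\tilde m\le Cs$, and then $|\mathrm{RSS}(\tilde\theta)-\|\varepsilon\|_2^2|\le C\nu^2sL$. Inequality (10) now bounds $\|W(\tilde\theta-\theta)\|_2^2$. Finally, $\mathcal E_1$ gives
$$|\hat\nu^2/\nu^2-1|\le C\big(\sqrt{L/n}+sL/n\big)=C\sqrt{L/n}\,(1+\sqrt h).$$
This is at most $1/2$ for large $C_0$. ∎

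### A.4 Proof of Lemma 8

Fix $j$ and put $d=|x_j-\beta_j|$.

If $|x_j|\le\eta$, the error in this coordinate is $|\beta_j|\le\eta+d$. This is at most $2(|\beta_j|\wedge\eta)$ when $d\le\eta$, and at most $2d^2/\eta$ otherwise.

If $|x_j|>\eta$, the error is $d$. This is at most $2d^2/\eta$ when $d\ge\eta/2$. Otherwise $|\beta_j|>\eta/2>d$, so $d\le|\beta_j|\wedge\eta$. Summing over $j$ proves the lemma. ∎

### A.5 Proof of Lemma 9

**Construction.** Let $v$ have entries $m^{-1/2}$ on coordinates $2,\dots,m+1$ and zeros elsewhere. Let $t=\lfloor s/3\rfloor\ge s/4$, and set
$$\rho^2=\frac{tL}{32n},\qquad\xi=\frac{2D\rho^2}{2-\rho^2},\qquad\phi=\frac{e_1+v}{\sqrt2},\qquad g=2De_1-\xi v,$$
$$H=\sigma_+(I-vv^\top)+\sigma_-vv^\top.$$
Since $\rho\le1/2$, we have $D\rho^2\le\xi\le\frac87D\rho^2$. Using $D\sqrt M\,sL/n=\omega\sqrt h$, we find that $B=\xi/\sigma_-$ satisfies
$$\omega\sqrt h/200\le B\le\omega\sqrt h/100.$$

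Let $\vartheta_0$ have means $0$ and $Hg$ and covariance $H^2$. Its direction and distance are
$$\beta_0=\frac{2D}{\sigma_+}e_1-Bv,\qquad\Delta^2=4D^2+\xi^2.$$
Thus $\vartheta_0\in\Theta_0(m+1)$, and (i) holds.

For a $t$-subset $S$ of $\{m+2,\dots,p\}$, let $\vartheta_S$ be given by (14) with $z=t^{-1/2}\mathbf 1_S$. The choice of $\xi$ gives $\phi^\top g/(1-\rho^2)=\sqrt2\,\xi/\rho^2$. The $v$-component in (15) therefore cancels, and
$$\beta_S=\frac1{\sigma_+}\Big((2D+\xi)e_1-\frac{\sqrt2\,\xi}{\rho}\,z\Big),\qquad\Delta^2=4D^2+2D\xi.$$
The first entry is at most $5D/\sigma$. The entries on $S$ have magnitude at most $(D/\sigma)\sqrt{L/n}=\omega/\sqrt\kappa$. Their $q$th powers sum to at most $tR/s\le R/3$. Hence $\vartheta_S\in\Theta_q(R)$. Looking only at the support of $v$, we also have
$$\|\beta_S-\beta_0\|_r\ge Bm^{1/r-1/2}\ge2d_r.\tag{17}$$

**Indistinguishability.** All these parameters share their means and the matrix $H$. After centering and multiplying by $H^{-1}$, the data are $2n$ independent draws from $N(0,I)$ or from $N(0,\Psi_z)$. For one draw, Gaussian integration shows that the product of the likelihood ratios for $z$ and $z'$ has null expectation
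$$\det\big(I-(\Psi_z-I)(\Psi_{z'}-I)\big)^{-1/2}=(1-\rho^2z^\top z')^{-1}.$$
The integral is finite because $\Psi_z^{-1}+\Psi_{z'}^{-1}-I\succeq I/3$. The equality uses $(\Psi_z-I)(\Psi_{z'}-I)=\rho^2\{(z^\top z')\phi\phi^\top+zz'^\top\}$.

Let $\bar{\mathbb P}$ be the uniform mixture of the laws $\mathbb P_{\vartheta_S}$. For independent uniform $S$ and $S'$,
$$1+\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_{\vartheta_0})=\mathbb E\big(1-\rho^2|S\cap S'|/t\big)^{-2n}\le\mathbb E\,p^{|S\cap S'|/8}.$$
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963). The ground set has at least $p/2$ elements, and $t\le p^{1/3}/3$. The right side is therefore at most
$$(1+2tp^{-7/8})^t\le e^{2/9}<5/4.$$
It follows that the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_{\vartheta_0}$ is at most $1/4$.

Let $\mathcal A=\{\|\beta'-\beta_0\|_r<d_r\}$. Then $\mathbb P_{\vartheta_0}(\mathcal A^c)+\bar{\mathbb P}(\mathcal A)\ge3/4$. By (17), on $\mathcal A$ the error exceeds $d_r$ under every $\vartheta_S$. This proves (ii). ∎
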